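\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast Rates for Distributionally Robust Alignment at Almost Every Radius\\ via Backward Error Analysis}
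\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) is used to protect alignment objectives such as REBEL and DPO against preference shift. At a fixed radius its general guarantees have order $\sqrt{d/n}$, and existing proofs of the non-robust rate $d/n$ require coverage and regularity of the dual problem. We show that the gap arises because sampling moves the radius. For every data distribution on a compact space, every Wasserstein order, and every bounded Lipschitz exp-concave loss, the empirical robust minimizer at radius $\eps$ solves the population problem to accuracy $\Ot(d/n)$ at a radius within $\Ot(n^{-1/2}+d/n)$ of $\eps$. Neither coverage nor dual regularity is needed. Consequently the fast rate holds at Lebesgue-almost every radius, and it holds uniformly over distributions when the radius is drawn at random from a window. A window of width $h\ge n^{-1/2}$ costs order $1/(nh)$, which is optimal. The radii at which the error is not $o(n^{-\gamma})$ have Hausdorff dimension at most $2\gamma-1$, and a single REBEL problem attains this for all $\gamma\in(1/2,1)$. We also prove the fast rate that Sahu and Wells conjectured for $f$-divergences, below the radius where the robust value saturates. It holds at every such radius without coverage for KL and $\chi^2$, and at almost every such radius under coverage for all finite superlinear $f$.
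\end{abstract}

\section{Introduction}
A language model is aligned on feedback from one population and then used by another. A common defense is to minimize the worst-case training loss over a ball of radius $\eps$ around the data distribution. Xu et al.\ \cite{XVP25} and Mandal et al.\ \cite{MSR25} apply this to Direct Preference Optimization (DPO) \cite{RSM23}, and Sahu and Wells \cite{SW25} apply it to the relative-reward regression REBEL \cite{GCZ24}. Here the radius describes a real shift, so it does not shrink with the sample size $n$.

Without robustness, these losses can be learned with excess risk $\Ot(d/n)$ in dimension $d$. With robustness, Xu et al.\ obtain squared parameter error of order $n^{-1/2}$ and ask whether it can be improved. Sahu and Wells reach $\Ot(d/n)$ for Wasserstein and KL balls, subject to three restrictions. \textit{(i) Dual regularity:} they assume that worst-case gradients are H\"older in the Wasserstein multiplier, or impose a noise condition that makes the KL dual strongly convex. \textit{(ii) Coverage:} every distribution in the ball must have a well-conditioned feature covariance, and they ask whether this can be relaxed. \textit{(iii) Scope:} their conclusion leaves $\chi^2$, general $f$-divergences and DPO as conjectures. These restrictions leave the underlying question open.

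\begin{center}
\begin{minipage}{0.9\linewidth}\itshape
When nothing is assumed about the data distribution or the worst-case adversary, is robust learning statistically harder than ordinary learning? If so, what exactly is harder to learn, and how often does it matter?
\end{minipage}
\end{center}

\textbf{Our contributions.} We answer by backward error analysis. Before measuring the error of the estimator on the intended problem, we identify a nearby problem that it solves accurately.
\begin{enumerate}
\item \textbf{Sampling only moves the radius.} At all radii simultaneously, empirical Wasserstein DRO solves a population problem with a slightly shifted radius, to the usual accuracy of non-robust empirical risk minimization (Theorem~\ref{thm:ot}). There is no assumption on the distribution. Theorem~\ref{thm:f} is the counterpart for $f$-divergences.
\item \textbf{Fast rates at almost every radius.} At the intended radius, the additional error is at most a second difference of the optimal value, which is a concave function of the radius. This gives the fast rate at almost every radius and at a randomly drawn radius (Theorem~\ref{thm:fast}), for both REBEL and DPO. For strongly convex losses we remove the dimension and the logarithms (Theorem~\ref{thm:free}).
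\item \textbf{The exact size of the exceptions.} The word ``almost'' cannot be dropped. We determine the optimal dependence on the width of the window of radii, and the largest possible Hausdorff dimension of the set of radii with a given slow rate (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}
\textbf{DRO at a fixed radius:} The closest results are those of \cite{SW25,XVP25} described above. Lee and Raginsky \cite{LR18} prove $n^{-1/2}$ excess-risk bounds for Wasserstein balls. Duchi and Namkoong \cite{DN21} give minimax rates for Cressie--Read balls without curvature of the loss, and asymptotic normality under smoothness and nondegeneracy. Blanchet, Murthy and Zhang \cite{BMZ22} establish strong convexity of the transport dual for affine decision rules and small radii. In a policy-learning model, Mandal \cite{Man26} obtains fast rates for KL balls and small $\chi^2$ balls. Radii that shrink with $n$, as in \cite{BMS22,Gao23}, target the non-robust optimum and pose a different problem.

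\textbf{Changing the radius:} Sinha, Namkoong and Duchi \cite{SND18} certify a penalized solution at a data-dependent radius, with error $n^{-1/2}$. Azizian, Iutzeler and Malick \cite{AIM23} and Le and Malick \cite{LM24} compare empirical and population robust \emph{values} at radii that differ by order $n^{-1/2}$. Such comparisons bound the risk of the estimator at a smaller radius by the optimum at a larger one, which still leaves a gap of order $n^{-1/2}$. We evaluate the estimator and the optimum at the \emph{same} shifted radius, and the first-order term cancels.

\textbf{Fast rates and genericity:} We use the standard variance-to-mean argument for fast rates \cite{BM06,Meh17}, and replace-one stability \cite{BE02,SSSS10} for the dimension-free bound. Backward error analysis comes from numerical analysis \cite{Wil63}. That almost every perturbation of a smooth program is nondegenerate goes back to Spingarn and Rockafellar \cite{SR79}. Our programs are nonsmooth, and we perturb only one scalar.

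\section{Preliminaries}
\subsection{Notations}
Samples lie in a compact metric space $\Z$. We write $P$ for their law, $P_n$ for the empirical measure of $n$ independent draws, and $Pg=\int g\,dP$. The parameter set $\Theta\subset\R^d$ is compact and convex, with $\|\theta\|_2\le B$ on $\Theta$, and $\ell_\theta=\ell(\cdot\,;\theta)$ is the loss. The set of supergradients of a concave function $V$ is $\partial V$. The letter $C$ denotes an absolute constant unless stated otherwise, and $\Ot$ hides logarithms.

\subsection{Divergences}
\begin{definition}[Transport ball]
Let $c:\Z\times\Z\to[0,D]$ be lower semicontinuous with $c(z,z)=0$. The ball $\mathcal B(P;\eps)$ consists of all $Q$ that have a coupling with $P$ of expected cost at most $\eps$.
\end{definition}
The cost $c=\mathrm{dist}^p$ gives the type-$p$ Wasserstein ball, with $\eps$ the $p$-th power of its usual radius. The cost $\mathbf 1\{z\ne z'\}$ gives total variation.

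\begin{definition}[$f$-divergence ball]
Let $f:[0,\infty)\to[0,\infty)$ be continuous and convex, with $f(1)=0$ and $f(x)/x\to\infty$. Then $\mathcal B(P;\eps)=\{Q\ll P: Pf(dQ/dP)\le\eps\}$. A \emph{power divergence} is a positive multiple of $f_1(x)=x\log x-x+1$ or of $f_q(x)=(x^q-qx+q-1)/(q(q-1))$ with $q>1$.
\end{definition}
KL and $\chi^2$ are the power divergences $f_1$ and $2f_2$.

\subsection{REBEL and DPO}
Consider log-linear policies $\pi_\theta(a\mid x)\propto\exp\ip{\theta}{\psi(x,a)}$. A round of REBEL with current parameter $\theta_t$ observes $z=(x,a^1,a^2,\Delta r)$, consisting of a prompt, two responses and their reward difference. With $\Delta\psi=\psi(x,a^1)-\psi(x,a^2)$, its loss is
\[
\ell(z;\theta)=g(z;\theta)^2,\qquad g(z;\theta)=\eta^{-1}\ip{\theta-\theta_t}{\Delta\psi}-\Delta r .
\]
The DPO loss is $\log(1+e^{-g(z;\theta)})$ for a margin $g$ that is also affine in $\theta$. The \emph{coverage} condition of \cite{XVP25,SW25} requires $Q[\Delta\psi\Delta\psi^\top]\succeq\kappa I$ for all $Q\in\mathcal B(P;\eps)$.

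\section{Distributionally Robust Estimation Across Radii}
Define the robust risk, its optimal value, and the excess risk by
\[
\cL(\theta;\eps)=\sup_{Q\in\mathcal B(P;\eps)}Q\ell_\theta,\qquad
V(\eps)=\min_{\theta\in\Theta}\cL(\theta;\eps),\qquad
\cE(\theta;\eps)=\cL(\theta;\eps)-V(\eps).
\]
We study the usual estimator: $\hat\theta_\eps$ is any minimizer of the robust risk with $P_n$ in place of $P$, chosen measurably whenever we integrate. Put $\cE_n(\eps)=\cE(\hat\theta_\eps;\eps)$.

By duality (Lemma~\ref{lem:dual}), $\cL(\theta;\cdot)$ and $V$ are concave and nondecreasing. Hence $\mu=-V''$, taken in the sense of distributions, is a nonnegative measure on $(0,\infty)$. We call $\eps_*=\sup\{\eps>0:V(\eps)<\sup V\}$ the \emph{saturation radius}. The value $V$ is strictly increasing on $(0,\eps_*)$.

We say that \emph{quadratic growth} holds at $\eps$ with modulus $\sigma>0$ if, for a minimizer $\theta_\eps$,
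\begin{equation}\label{eq:growth}
\cE(\theta;\eps)\ge\tfrac\sigma2\|\theta-\theta_\eps\|_2^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
Under coverage, $\cL(\cdot\,;\eps)$ is a supremum of strongly convex functions with a common modulus. Thus \eqref{eq:growth} holds at that radius and all smaller ones, with $\sigma=2\kappa/\eta^2$ for REBEL. Our excess-risk bounds then become bounds on squared parameter error.

\section{Theoretical Results}
The following assumption is in force throughout. It concerns only the loss.

\begin{assumption}[Bounded loss with curvature]\label{as:loss}
The loss takes values in $[0,M]$, is continuous in $z$, and is $G$-Lipschitz in $\theta$. For some $K\ge M$ and all $\theta,\theta'\in\Theta$, pointwise on $\Z$,
\begin{equation}\label{eq:curv}
\tfrac12(\ell_\theta+\ell_{\theta'})-\ell_{(\theta+\theta')/2}\ \ge\ \frac{(\ell_\theta-\ell_{\theta'})^2}{2K}.
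\end{equation}
\end{assumption}

\begin{remark}
For REBEL with $|g|\le K_g$, the left side is $(g-g')^2/4$, so $M=K_g^2$ and $K=8K_g^2$ suffice. For DPO with $|g|\le R$, the logistic loss is $1$-Lipschitz in $g$ and has second derivative at least $e^{-R}/4$, so $K=16e^R$ suffices. If $e^{-\alpha\ell}$ is concave in $\theta$, the left side is at least $\alpha^{-1}\log\cosh(\alpha(\ell_\theta-\ell_{\theta'})/2)$. Thus every bounded exp-concave loss satisfies \eqref{eq:curv}. The features may be arbitrarily degenerate.
\end{remark}

\subsection{Backward Errors}
\begin{theorem}[Backward error for transport balls]\label{thm:ot}
Fix $\eps_0\in(0,D]$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, put
\[
\iota=\log\frac{n(3+GB/M+D/\eps_0)}{\delta},\qquad
r=\frac{CKd\iota}{n},\qquad
\tau=CD\Big(\sqrt{\frac{\iota}{n}}+\frac{d\iota}{n}\Big),
\]
and suppose $\tau\le\eps_0/4$. For every $P$, with probability at least $1-\delta$, each $\eps\in[\eps_0,D]$ admits a radius $\eps'$ such that
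\begin{equation}\label{eq:back}
|\eps'-\eps|\le\tau\qquad\text{and}\qquad \cE(\hat\theta_\eps;\eps')\le r .
\end{equation}
\end{theorem}

The error $r$ is the usual covering bound for non-robust exp-concave learning \cite{Meh17}. The ambiguity set enters it only through a logarithm.

\begin{proof}[Proof sketch]
Take a least favorable transport plan for the population problem at radius $\eps'$. Relative to this plan, the dual loss of a parameter and multiplier splits into three terms. The first is an ordinary excess loss under the least favorable distribution, whose variance is controlled by \eqref{eq:curv}. The second is the adversary's gain from deviating from the plan. It may be very irregular, but it is nonnegative, so its variance is also controlled by its mean. The third is the error in the multiplier times the error in the budget, and only this term fluctuates at order $n^{-1/2}$. Because $V$ is concave, we can choose $\eps'$ after seeing the data so that this term has the favorable sign. See Appendix~\ref{app:back}.
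\end{proof}

An $f$-divergence adversary has two budgets, the divergence and the total mass, and sampling moves both.

\begin{theorem}[Backward error for $f$-divergence balls]\label{thm:f}
Let $0<\eps_0\le\eps_1<\eps_2$, and suppose $V(\eps_2)-V(\eps_1)\ge\Delta>0$. There are constants $C,C'$, depending only on $f,M,K,G,B,\eps_0,\eps_2,\Delta$, with the following property. For $\delta\in(0,1)$ put
\[
\iota=\log(3n/\delta),\qquad r=Cd\iota/n,\qquad \tau=C\big(\sqrt{\iota/n}+d\iota/n\big).
\]
If $n\ge C'd\iota$, then $\tau\le\eps_0/4$, and with probability at least $1-\delta$ the following hold for all $\eps\in[\eps_0,\eps_1]$.
\begin{enumerate}[label=(\alph*)]
\item For some $m,\eps'$ with $|m-1|\le\tau$ and $|\eps'-\eps|\le\tau$, the estimator $\hat\theta_\eps$ minimizes the worst-case loss over $\{Q\ll P:Pf(m\,dQ/dP)\le\eps'\}$ up to error $r$.
\item If $f$ is a power divergence, then \eqref{eq:back} holds for some $\eps'$.
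\item For any $f$, if \eqref{eq:growth} holds on $[\eps_0/2,\eps_2]$, then \eqref{eq:back} holds for some $\eps'$. Here the constants also depend on $\sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:f}.

\begin{remark}
Suitable $\eps_2$ and $\Delta$ exist whenever $\eps_1<\eps_*$. This population condition replaces the assumed lower bound on the KL multiplier in \cite{SW25}. As there, the KL constants are exponential in the inverse of that bound. If no $\ell_\theta$ has an atom at its essential supremum, then $\eps_*=\infty$. Indeed, the worst case is attained by a density, so $\cL(\theta;\eps)<\operatorname{ess\,sup}\ell_\theta$, while $\cL(\theta;\eps)$ increases to $\operatorname{ess\,sup}\ell_\theta$ uniformly on $\Theta$ as $\eps\to\infty$.
\end{remark}

\section{``Fast Rate'' Estimation Errors}
We now return to the intended radius. Define the interval $J$ of admissible radii as follows. For a transport ball, $J=(0,D)$; larger balls contain every distribution and incur no error. For a power divergence, $J=(0,\eps_*)$. For any other $f$, $J=(0,\bar\eps)$, where $\bar\eps\le\eps_*$ and \eqref{eq:growth} holds on $J$ with a fixed modulus. For $\gamma\in(1/2,1)$, the set of \emph{slow radii} is
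\[
\mathcal N_\gamma=\Big\{\eps\in J:\ \limsup_{n\to\infty}n^\gamma\,\E\,\cE_n(\eps)>0\Big\}.
\]

\begin{theorem}[Fast rates]\label{thm:fast}
Let $I=[\eps_0,\eps_0+h]\subset J$. Take $r$ and $\tau$ from Theorem~\ref{thm:ot} or~\ref{thm:f}, as appropriate. Parts (a) and (b) hold on the event of that theorem.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Every radius.)} For all $\eps\in I$,
\[
\cE_n(\eps)\le 2r+\tau\,\mu\big((\eps-2\tau,\eps+2\tau)\big).
\]
\item \textup{(Random radius.)}
\[
\frac1h\int_I\cE_n(\eps)\,d\eps\le 2r+\frac{8M}{\eps_0}\min\Big\{\tau,\frac{\tau^2}{h}\Big\}.
\]
\item \textup{(Almost every radius.)} There is a deterministic Lebesgue-null set such that, almost surely, $\cE_n(\eps)=\mathcal O(\log n/n)$ for every $\eps\in J$ outside it. For transport balls, more precisely,
\[
\limsup_{n\to\infty}\frac{n\,\cE_n(\eps)}{\log n}\le C\big(Kd+D^2|V''(\eps)|\big).
\]
\item \textup{(Exceptional radii.)} The Hausdorff dimension of $\mathcal N_\gamma$ is at most $2\gamma-1$.
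\item \textup{(Smooth divergences.)} For an $f$-divergence ball with $f\in C^2(0,\infty)$, the null set in (c) can be taken empty.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The concave function $\cL(\hat\theta_\eps;\cdot)$ lies above $V$ and nearly touches it at $\eps'$. It can separate from $V$ at $\eps$ only by as much as $V$ bends nearby, which gives (a). The total bending of a bounded concave function is finite away from zero, which gives (b)--(d). For (e) we perturb the least favorable density. See Appendix~\ref{app:fast}.
\end{proof}

\begin{corollary}[Online DRO-REBEL]\label{cor:rebel}
Run Wasserstein DRO-REBEL with $|g|\le K_g$ and $n$ fresh samples per round. In round $t$, draw $\eps_t$ uniformly from $I$, independently of the past and of the current batch. Take $\delta=1/n$ in Theorem~\ref{thm:ot}, and suppose $\tau\le\eps_0/4$ and $n\ge d^2\iota$. Then the expected excess robust risk in every round is at most
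\[
CK_g^2\Big(d+\frac{D^2}{\eps_0h}\Big)\frac{\iota}{n}.
\]
If coverage holds on $I$, the expected squared parameter error is at most $\eta^2/\kappa$ times this bound.
\end{corollary}
\begin{proof}
Given the past, the loss is fixed and the batch is i.i.d. Apply Theorem~\ref{thm:fast}(b), add $M/n$ for the failure event, and use \eqref{eq:growth} for the last claim.
\end{proof}

For regularized losses, a direct argument removes both $d$ and $\iota$. It is given in Appendix~\ref{app:free}.

\begin{theorem}[Dimension-free rate]\label{thm:free}
Consider a transport ball, and suppose every $\ell(z;\cdot)$ is $\sigma$-strongly convex. For every $P$ and every $n\ge4D/\eps_0$,
\[
\frac1h\int_I\E\,\cE_n(\eps)\,d\eps\le\frac{4G^2}{\sigma n}+\frac{16MD^2}{\eps_0\,nh}.
\]
\end{theorem}

\paragraph{Discussion.} Theorem~\ref{thm:fast}(c) separates the ordinary cost $Kd$ of learning the parameter from the cost $D^2|V''(\eps)|$ of calibrating one scalar. Compared with the fast Wasserstein bound of \cite{SW25}, Corollary~\ref{cor:rebel} randomizes the radius. In exchange it drops the H\"older assumption, needs no coverage for excess risk, and has $\kappa^{-1}$ in place of $\kappa^{-2}$ for parameter error. Part (e) proves their conjecture for $\chi^2$ and all smooth superlinear $f$ at every unsaturated radius, with a constant that may depend on the instance. All statements apply to DPO as well.

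\section{Lower Bounds}
Exceptional radii exist even with one parameter, noiseless rewards and full coverage.

\begin{theorem}[Sharpness]\label{thm:lower}
Fix $p\ge1$. Consider single rounds of on-policy REBEL with a type-$p$ Wasserstein ball, $d=1$, two responses, and noiseless linear rewards. There are such problems, with $M,G,K,D$ bounded in terms of $p$ and with coverage $\kappa=1/16$ at all radii $\eps\le1/4$, that have the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each $n$ there is a problem with two possible prompt distributions such that, for every $h\in(0,1/8]$ and every estimator $\tilde\theta_\eps$, one of the two gives
\[
\frac1h\int_{1/8}^{1/8+h}\E\,\cE(\tilde\theta_\eps;\eps)\,d\eps\ \ge\ c\min\Big\{\frac1{\sqrt n},\frac1{nh}\Big\},
\]
where $c>0$ is absolute.
\item There is one problem with one distribution, both independent of $n$, for which $\mathcal N_\gamma$ has Hausdorff dimension exactly $2\gamma-1$ for every $\gamma\in(1/2,1)$.
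\end{enumerate}
The lower bounds also hold for squared parameter error, and they remain true if $\theta^2$ is added to the loss.
\end{theorem}

Thus the dependence on $n$ and $h$ in Theorem~\ref{thm:fast}(b) is optimal up to logarithms. In Theorem~\ref{thm:free} it is optimal up to constants when $h\ge n^{-1/2}$.

\begin{proof}[Proof sketch]
The adversary moves one atom of mass $m$ at cost $\eps/m$ per unit mass, so uncertainty in $m$ acts as uncertainty in the radius. Along its route we place concave bumps of width $\rho_j$ and height $H_j$, each of which displaces the minimizer by order $\sqrt{H_j}$. The only constraint is that $\sum_jH_j/\rho_j$ be bounded. One bump gives (a), and bumps in the gaps of Cantor sets give (b). See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}
For exp-concave losses, empirical Wasserstein DRO finds a population-robust solution at the non-robust rate, and only the radius attached to that solution is estimated slowly. This costs nothing in rate at almost every radius, and the exceptions are quantified sharply.

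Our guarantees concern the robust objective of each round. They do not bound the reward of the final policy, and they use convexity in the parameter. For $f$-divergences we have not treated saturated radii. For generators other than power divergences, it remains open whether quadratic growth can be removed from Theorem~\ref{thm:fast}.

\appendix
\section{Auxiliary Technical Tools}
\begin{lemma}[Variance and concentration]\label{lem:bern}
\textup{(i)} If $Q$ is a finite measure and $\theta^*$ minimizes $Q\ell_\theta$ over $\Theta$, then $Q(\ell_\theta-\ell_{\theta^*})^2\le K\,Q(\ell_\theta-\ell_{\theta^*})$.

\textup{(ii)} If $|\varphi|\le R/2$ and $P\varphi^2\le R\,P\varphi$, then $P\varphi\le2P_n\varphi+3Rs/n$ with probability at least $1-e^{-s}$.
\end{lemma}
\begin{proof}
For (i), integrate \eqref{eq:curv} and use $Q\ell_{(\theta+\theta^*)/2}\ge Q\ell_{\theta^*}$. For (ii), Bernstein's inequality \cite[Theorem 2.10]{BLM13} gives $P\varphi-P_n\varphi\le\sqrt{2sR\,P\varphi/n}+Rs/(3n)\le P\varphi/2+4Rs/(3n)$.
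\end{proof}

\begin{lemma}[Choice of a nearby budget]\label{lem:cube}
Let $V$ be concave on $\R^k$ and finite near the cube $b+[-\tau,\tau]^k$. For each $\hat\lambda\in\R^k$ there are $b'$ in the cube and $\lambda'\in\partial V(b')$ such that
\[
\ip{\hat\lambda-\lambda'}{b'-b}+\tau\|\hat\lambda-\lambda'\|_1=0 .
\]
\end{lemma}
\begin{proof}
Let $b'$ maximize $V-\ip{\hat\lambda}{\cdot}$ on the cube. By the optimality condition \cite[Theorem 27.4]{Roc70}, there is $\lambda'\in\partial V(b')$ such that $b'$ also maximizes $\ip{\lambda'-\hat\lambda}{\cdot-b}$ on the cube. That maximum equals $\tau\|\lambda'-\hat\lambda\|_1$.
\end{proof}

\begin{lemma}[Upper densities; {\cite[Proposition 4.9]{Fal03}}]\label{lem:dens}
For a finite Borel measure $\mu$ on $\R$ and $\alpha\in(0,1]$, the set of $x$ with $\limsup_{s\downarrow0}s^{-\alpha}\mu((x-s,x+s))=\infty$ has zero $\alpha$-dimensional Hausdorff measure.
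\end{lemma}

\section{Duality and Least Favorable Adversaries}
We treat both kinds of ball using a budget $b\in\Omega\subset\R^k$ and a multiplier $\lambda\in\Lambda_\infty\subset\R^k$. For transport, let $k=1$, $b=\eps$, $\Omega=(0,\infty)$, $\Lambda_\infty=[0,\infty)$, and
\[
\Phi(\theta,\lambda;z)=\max_{z'\in\Z}\{\ell(z';\theta)-\lambda c(z,z')\}.
\]
For $f$-divergences, let $k=2$, $b=(m,\eps)$, $\Omega=\{m>0,\ f(m)<\eps\}$, $\Lambda_\infty=\R\times[0,\infty)$, and
\begin{gather*}
\cL(\theta;b)=\sup\{P[w\ell_\theta]:w\ge0,\ Pw=m,\ Pf(w)\le\eps\},\\
\Phi(\theta,\lambda;z)=\sup_{x\ge0}\{x(\ell(z;\theta)-\lambda_1)-\lambda_2f(x)\}.
\end{gather*}
The original problem has $m=1$. In both cases $\Phi$ is Borel in $z$. It is jointly convex, lower semicontinuous and locally bounded below in $(\theta,\lambda)$, the last uniformly in $z$. The next lemma is standard \cite{BM19,DN21}.

\begin{lemma}[Duality]\label{lem:dual}
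For every $P$ and every $b\in\Omega$, $\cL(\theta;b)=\min_{\lambda\in\Lambda_\infty}\{P\Phi(\theta,\lambda)+\ip\lambda b\}$.
\end{lemma}
\begin{proof}
The inequality $\le$ is immediate. Mixing adversaries shows that $\cL(\theta;\cdot)$ is concave. It is finite on the open set $\Omega$ and nondecreasing in $\eps$, so it has a supergradient $\lambda\in\Lambda_\infty$ at $b$. Hence every adversary's expected loss minus $\ip{\lambda}{\text{budget used}}$ is at most $\cL(\theta;b)-\ip\lambda b$. Optimize the adversary pointwise in $z$, by measurable selection. For $f$-divergences, do so over weights in $[0,N]$ and let $N\to\infty$. This gives $P\Phi(\theta,\lambda)\le\cL(\theta;b)-\ip\lambda b$.
\end{proof}

For $x=(\theta,\lambda)\in\Theta\times\Lambda_\infty$ and $b\in\R^k$, define
\[
V(b)=\inf_x\{P\Phi(x)+\ip\lambda b\},\qquad \cD_b(x)=P\Phi(x)+\ip\lambda b-V(b).
\]
The function $V$ is concave. On $\Omega$ it equals $\min_\theta\cL(\theta;b)$, and $\cL(\theta;b)-V(b)\le\cD_b(\theta,\lambda)$. For $f$-divergences we continue to write $V(\eps)$ for $V(1,\eps)$. For a finite kernel $T$ on $\Z$, write $T\ell_\theta(z)=\int\ell(z';\theta)\,T(z,dz')$.

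\begin{lemma}[Least favorable adversary]\label{lem:cert}
For each $b\in\Omega$ there are a kernel $T_b$ and a function $c_b:\Z\to\R^k$ such that $Pc_b=b$, $\min_\theta PT_b\ell_\theta=V(b)$, and
\begin{equation}\label{eq:cert}
\Phi(\theta,\lambda;z)\ge T_b\ell_\theta(z)-\ip{\lambda}{c_b(z)}\qquad\text{for all }\theta\in\Theta,\ \lambda\in\Lambda_\infty,\ z\in\Z .
\end{equation}
Moreover, each $\lambda^*\in\partial V(b)$ lies in $\Lambda_\infty$ and admits $\theta^*$ with $\cD_b(\theta^*,\lambda^*)=0$. This $\theta^*$ minimizes both $\cL(\cdot\,;b)$ and $\theta\mapsto PT_b\ell_\theta$, and \eqref{eq:cert} is an equality $P$-almost surely at $(\theta^*,\lambda^*)$.
\end{lemma}
\begin{proof}
The feasible couplings form a weakly compact convex set, since $\Z$ is compact and $c$ is lower semicontinuous. The feasible weights form a closed, convex, uniformly integrable subset of $L^1(P)$, which is weakly compact. The expected loss is continuous and affine in the adversary, and continuous and convex in $\theta$. By the minimax theorem \cite{Sio58}, some feasible adversary forces loss at least $V(b)$ for every $\theta$. Its minimal loss is exactly $V(b)$, by feasibility.

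For transport, disintegrate this coupling as $P(dz)T_b(z,dz')$. Let $c_b(z)$ be $\int c(z,z')T_b(z,dz')$ plus the unused budget, which is a nonnegative constant. For an $f$-divergence with weight $w$, let $T_b(z,\cdot)=w(z)\delta_z$ and $c_b=(w,\ f(w)+\eps-Pf(w))$. In both cases $Pc_b=b$, and \eqref{eq:cert} follows from the definition of $\Phi$.

Let $F(\lambda)=\min_\theta P\Phi(\theta,\lambda)$ on $\Lambda_\infty$ and $F=+\infty$ elsewhere. By Fatou's lemma and compactness of $\Theta$, the minimum is attained and $F$ is proper, convex and lower semicontinuous. Since $V(b)=\inf_\lambda\{F(\lambda)+\ip\lambda b\}$, biconjugation gives
\[
F(\lambda^*)=\sup_{b'}\{V(b')-\ip{\lambda^*}{b'}\}=V(b)-\ip{\lambda^*}{b}.
\]
Let $\theta^*$ attain $F(\lambda^*)$. Then $V(b)=P\Phi(\theta^*,\lambda^*)+\ip{\lambda^*}b\ge PT_b\ell_{\theta^*}\ge V(b)$. Equality holds throughout, which gives the remaining claims.
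\end{proof}

\section{Proof of the Backward Error Bound}\label{app:back}
\subsection{A bound for general budgets}
\begin{proposition}\label{prop:main}
Let $\cU\subset\Omega$ and $\Lambda\subset\Lambda_\infty$ be compact, with $\|\lambda\|_1\le\bar\lambda$ on $\Lambda$. Suppose that, for some $W\ge1$ and $\bar D>0$:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item On $\Theta\times\Lambda$, $\ |\Phi(\theta,\lambda;z)-\Phi(\theta',\lambda';z)|\le W\|\ell_\theta-\ell_{\theta'}\|_\infty+\bar D\|\lambda-\lambda'\|_1$.
\item For all $b\in\cU$ and all $z$, $\ \partial V(b)\subset\Lambda$, $\ T_b(z,\Z)\le W$, and $\|c_b(z)\|_\infty\le\bar D$.
\end{enumerate}
Put $A=3+GB/M+\bar\lambda\bar D/M$ and $\iota=\log(nA/\delta)$, and let $\tau\ge C\bar D(\sqrt{\iota/n}+d\iota/n)$. With probability at least $1-\delta$, the following holds for every $b$ with $b+[-\tau,\tau]^k\subset\cU$. If $\hat x$ minimizes $P_n\Phi(x)+\ip\lambda b$ over $\Theta\times\Lambda$, then
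\[
\cD_{b'}(\hat x)\le CWKd\iota/n\qquad\text{for some $b'$ with }\|b'-b\|_\infty\le\tau .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: nets.} Since $b=Pc_b$, we have $\cU\subset[-\bar D,\bar D]^k$, and we may assume $\tau\le\bar D$. Choose a finite subset $\{(b_j,\lambda_j)\}$ of the graph $\{(b,\lambda):b\in\cU,\ \lambda\in\partial V(b)\}$ such that every point of the graph satisfies, for some $j$,
\begin{equation}\label{eq:net}
\|b-b_j\|_\infty\le\frac{M}{n\bar\lambda},\qquad\|\lambda-\lambda_j\|_1\le\frac{M}{n\bar D}.
\end{equation}
Choose also a net $\mathcal X\subset\Theta\times\Lambda$ with accuracy $M/(nG)$ in $\theta$ and $M/(n\bar D)$ in $\lambda$. By the volume bound, their sizes can be taken at most $(1+2nA)^{2k}$ and $(1+2nA)^{d+k}$. Let $T_j$, $c_j$ and $x_j=(\theta_j,\lambda_j)$ be given by Lemma~\ref{lem:cert} at $(b_j,\lambda_j)$. None of these objects depends on the sample.

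\emph{Step 2: variance.} For $x=(\theta,\lambda)\in\Theta\times\Lambda$, define
\[
\varphi_{j,x}=\Phi(x)-\Phi(x_j)+\ip{\lambda-\lambda_j}{c_j},\qquad R_{j,x}=4WK+4\bar D\|\lambda-\lambda_j\|_1 .
\]
Then $P\varphi_{j,x}=\cD_{b_j}(x)$, and $|\varphi_{j,x}|\le WM+2\bar D\|\lambda-\lambda_j\|_1\le R_{j,x}/2$. Because \eqref{eq:cert} is an equality at $x_j$, almost surely
\[
\varphi_{j,x}=u+v,\qquad u=T_j(\ell_\theta-\ell_{\theta_j}),\qquad v=\Phi(x)-T_j\ell_\theta+\ip\lambda{c_j}\ge0 .
\]
The parameter $\theta_j$ minimizes the loss under the finite measure $PT_j$. Thus $Pu\ge0$, and Cauchy--Schwarz with Lemma~\ref{lem:bern}(i) gives
\[
Pu^2\le W\,PT_j(\ell_\theta-\ell_{\theta_j})^2\le WK\,Pu .
\]
Since $|u|\le WM$, we have $0\le v\le2WM+2\bar D\|\lambda-\lambda_j\|_1\le R_{j,x}/2$. Therefore
\[
P\varphi_{j,x}^2\le2Pu^2+2Pv^2\le R_{j,x}(Pu+Pv)=R_{j,x}\,P\varphi_{j,x}.
\]

\emph{Step 3: concentration.} Apply Lemma~\ref{lem:bern}(ii) to all $j$ and all $x\in\mathcal X$. As $k\le2$, the union bound requires only $s=Cd\iota$. Moving $x$ to its net point changes $\varphi_{j,x}$ by at most $3WM/n$ and $R_{j,x}$ by at most $4M/n$. Also apply Hoeffding's inequality to each coordinate of each $c_j$. With probability at least $1-\delta$, for an absolute constant $C_1$, all $j$ and all $x\in\Theta\times\Lambda$,
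\begin{align}
\cD_{b_j}(x)&\le2P_n\varphi_{j,x}+C_1\big(WK+\bar D\|\lambda-\lambda_j\|_1\big)\frac{d\iota}n,\label{eq:c1}\\
\|P_nc_j-b_j\|_\infty&\le C_1\bar D\sqrt{\iota/n}.\label{eq:c2}
\end{align}
The rest of the proof is deterministic on this event.

\emph{Step 4: a basic inequality.} Write $\hat x=(\hat\theta,\hat\lambda)$. Its empirical objective is at most that of $x_j$, so
\[
P_n\varphi_{j,\hat x}\le\ip{\hat\lambda-\lambda_j}{P_nc_j-b}.
\]
Insert this into \eqref{eq:c1}, and use \eqref{eq:c2} and the lower bound on $\tau$. For every $j$,
\begin{equation}\label{eq:basic}
\cD_{b_j}(\hat x)\le C_1WK\frac{d\iota}n+2\Big[\ip{\hat\lambda-\lambda_j}{b_j-b}+\tau\|\hat\lambda-\lambda_j\|_1\Big].
\end{equation}

\emph{Step 5: choosing the budget.} Take $(b',\lambda')$ from Lemma~\ref{lem:cube}, and take $j$ that approximates this pair as in \eqref{eq:net}. The bracket in \eqref{eq:basic} vanishes at $(b',\lambda')$. At $(b_j,\lambda_j)$ it is therefore at most
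\[
2\bar\lambda\|b_j-b'\|_\infty+2\tau\|\lambda_j-\lambda'\|_1\le4M/n .
\]
Finally, $V(b_j)-V(b')\le\ip{\lambda'}{b_j-b'}$ implies $\cD_{b'}(\hat x)\le\cD_{b_j}(\hat x)+2M/n$. Hence $\cD_{b'}(\hat x)\le C_1WKd\iota/n+10M/n$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ot}}
Take $\cU=[\eps_0/2,2D]$, $\Lambda=[0,2M/\eps_0]$, $W=1$ and $\bar D=3D$. Condition (H1) follows from the definition of $\Phi$. Since $\Phi\ge0$ and the robust risk is at most $M$, every optimal multiplier at radius $b$ is at most $M/b$, under either $P$ or $P_n$. With Lemma~\ref{lem:cert}, this gives $\partial V(b)\subset\Lambda$ for $b\in\cU$. Also $T_b$ is a Markov kernel and $0\le c_b\le D+b\le3D$, so (H2) holds.

Pair $\hat\theta_\eps$ with its optimal empirical multiplier from Lemma~\ref{lem:dual}. The pair lies in $\Theta\times\Lambda$ and minimizes the empirical dual objective there. Proposition~\ref{prop:main} and the inequality $\cE(\theta;\eps')\le\cD_{\eps'}(\theta,\lambda)$ give \eqref{eq:back}. \qed

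\section{Proof of Theorem~\ref{thm:f}}\label{app:f}
Constants in this appendix may depend on the quantities listed in the theorem.

\subsection{Localizing the multipliers}
Choose $a\in(0,1/2)$ with $f(1\pm a)<\eps_0/2$. On $[1-a,1+a]\times[\eps_0/2,\infty)\subset\Omega$ we have $0\le V\le2M$. Call $\lambda$ an \emph{approximate supergradient} at $b$ if
\[
V(b'')\le V(b)+\ip\lambda{b''-b}+\Delta/4\qquad\text{for all }b''.
\]
Note that $\Delta\le M$. Suppose $b=(m,\eps)$ has $|m-1|\le a/2$ and $\eps\ge3\eps_0/4$. Testing $b''=b\pm(a/2,0)$ and $b''=b-(0,\eps_0/4)$ gives
\[
|\lambda_1|\le6M/a,\qquad\lambda_2\le12M/\eps_0 .
\]
Applied to exact supergradients, these are Lipschitz bounds for $V$. We can therefore fix a constant $a'\in(0,a/2]$ such that
\[
V(m,\eps_2)-V(m,\eps)\ge\Delta/2\qquad\text{on }\ \cU=[1-a',1+a']\times[3\eps_0/4,\eps_1+a'] .
\]
In particular $\eps<\eps_2$ on $\cU$. For $b\in\cU$, testing $b''=(m,\eps_2)$ gives $\lambda_2\ge\Delta/(4\eps_2)$. Thus all approximate supergradients on $\cU$ lie in the interior of
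\[
\Lambda=[-7M/a,7M/a]\times[\nu_0,\nu_1],\qquad\nu_0=\Delta/(8\eps_2),\quad\nu_1=13M/\eps_0 .
\]
By superlinearity of $f$, there is a constant $W\ge1$ such that, for $\lambda\in\Lambda$, every maximizer in the definition of $\Phi$ lies in $[0,W]$. Hence (H1) holds with $\bar D=\max\{W,\max_{[0,W]}f\}$. For $b\in\cU$, equality in \eqref{eq:cert} at a multiplier with $\lambda_2>0$ forces $Pf(w)=\eps$, and forces $w(z)$ to be such a maximizer almost surely. After changing $w$ on a null set, (H2) holds.

\subsection{Parts (a) and (b)}
Let $\tau_0$ and $r_0$ be the shift and the error in Proposition~\ref{prop:main}. Choose $C'$ so large that $r_0\le\Delta/4$ and the cubes around $(1,\eps)$, for $\eps\in[\eps_0,\eps_1]$, lie in $\cU$. Every empirical minimizer $\hat x$ over $\Theta\times\Lambda$ has $\cD_{b'}(\hat x)\le r_0$ for some $b'\in\cU$. For all $b''$ it follows that
\[
V(b'')\le P\Phi(\hat x)+\ip{\hat\lambda}{b''}\le V(b')+\ip{\hat\lambda}{b''-b'}+r_0 .
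\]
So $\hat\lambda$ is an approximate supergradient and is interior to $\Lambda$. By convexity, $\hat x$ is then a minimizer over $\Theta\times\Lambda_\infty$. The convex set of these global minimizers meets $\Theta\times\Lambda$ and avoids $\Theta\times\partial\Lambda$, so it is contained in $\Theta\times\Lambda$. In particular this applies to $\hat\theta=\hat\theta_\eps$ paired with its optimal multiplier $\hat\lambda$. We obtain
\begin{equation}\label{eq:fshift}
\cD_{(m,\eps')}(\hat\theta,\hat\lambda)\le r_0,\qquad|m-1|\le\tau_0,\qquad|\eps'-\eps|\le\tau_0 .
\end{equation}
The worst-case loss over the set in (a) is $\cL(\theta;(m,\eps'))/m$, and $m\ge1/2$. This proves (a).

For a power divergence of order $q\ge1$ and any density $w$, direct calculation gives $Pf(mw)=m^qPf(w)+f(m)$. The set in (a) is then the ordinary ball of radius $(\eps'-f(m))/m^q=\eps+\mathcal O(\tau_0)$. This proves (b).

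\subsection{Part (c)}
Let $f^*(s)=\sup_{x\ge0}\{xs-f(x)\}$, a finite convex function. For a bounded function $X$ and $m\in[1/2,3/2]$, let $y_m(X)$ be the smallest minimizer of $y\mapsto my+Pf^*(X-y)$. The bound $f^*(s)\ge\max\{-f(0),2s-f(2)\}$ shows that it exists. Since $f^*(0)=0$, the same bound gives $|y_m(0)|\le C_f:=2f(0)+2f(2)$.

The right derivative of this objective is $m-P[(f^*)'_-(X-y)]$, which is nonincreasing in $X$. Thus $y_m$ is monotone in $X$. It also commutes with adding constants, so it is $1$-Lipschitz in the supremum norm. Consequently, on $\Theta\times[\nu_0,\nu_1]$, the map $(\theta,\nu)\mapsto\nu y_m(\ell_\theta/\nu)$ is $G$-Lipschitz in $\theta$ and $S$-Lipschitz in $\nu$, where $S=C_f+2M/\nu_0$.

Define
\[
\Psi_m(\theta,\nu)=\inf_{\lambda_1\in\R}\big\{m\lambda_1+P\Phi(\theta,(\lambda_1,\nu))\big\}=\nu\min_y\big\{my+Pf^*(\ell_\theta/\nu-y)\big\}.
\]
This is concave in $m$ with supergradient $\nu y_m(\ell_\theta/\nu)$. Hence $\Psi_m-\Psi_1=\int_1^m\nu y_s(\ell_\theta/\nu)\,ds$, which has Lipschitz constants $|m-1|G$ and $|m-1|S$.

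Put $\hat\nu=\hat\lambda_2$. By \eqref{eq:fshift}, $(\hat\theta,\hat\nu)$ minimizes $\Psi_m(\theta,\nu)+\nu\eps'$ up to $r_0$. So for all $(\theta,\nu)\in\Theta\times[\nu_0,\nu_1]$,
\begin{equation}\label{eq:mass}
\Psi_1(\hat\theta,\hat\nu)+\hat\nu\eps'\le\Psi_1(\theta,\nu)+\nu\eps'+r_0+\tau_0G\|\theta-\hat\theta\|_2+\tau_0S|\nu-\hat\nu| .
\end{equation}
Apply Lemma~\ref{lem:cube} to $V(1,\cdot)$, with center $\eps'$ and half-width $\tau_0S$. It gives $\eps''$ and a supergradient $\nu''$ at $\eps''$ such that
\[
(\hat\nu-\nu'')(\eps''-\eps')+\tau_0S|\hat\nu-\nu''|=0 .
\]
For $C'$ large, $(1,\eps'')\in\cU$. The number $\nu''$ is the second coordinate of a supergradient of $V$ at $(1,\eps'')$ \cite[Theorem 23.9]{Roc70}, so $\nu''\in[\nu_0,\nu_1]$. The minimizer $\theta_{\eps''}$ is unique by \eqref{eq:growth}, so Lemma~\ref{lem:cert} gives $\Psi_1(\theta_{\eps''},\nu'')+\nu''\eps''=V(\eps'')$.

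Now use \eqref{eq:mass} at $(\theta_{\eps''},\nu'')$, together with $\cL(\hat\theta;\eps'')\le\Psi_1(\hat\theta,\hat\nu)+\hat\nu\eps''$ and \eqref{eq:growth}:
\[
\cE(\hat\theta;\eps'')\le r_0+\tau_0G\|\hat\theta-\theta_{\eps''}\|_2\le r_0+\tfrac12\cE(\hat\theta;\eps'')+\tau_0^2G^2/\sigma .
\]
Since $\tau_0^2=\mathcal O(d\iota/n)$ and $|\eps''-\eps|\le(1+S)\tau_0$, part (c) follows. \qed

\section{Proof of the ``Fast Rate'' Theorem~\ref{thm:fast}}\label{app:fast}
\emph{(a)} Write $\eps'=\eps+s$ in \eqref{eq:back}, so that $|s|\le\tau$. Concavity in the radius gives
\[
\cL(\hat\theta_\eps;\eps)\le2\cL(\hat\theta_\eps;\eps+s)-\cL(\hat\theta_\eps;\eps+2s)\le2r+2V(\eps+s)-V(\eps+2s).
\]
Subtract $V(\eps)$ and use the identity
\begin{equation}\label{eq:second}
2V(x)-V(x-s)-V(x+s)=\int(|s|-|y-x|)_+\,\mu(dy)
\end{equation}
at $x=\eps+s$.

\emph{(b)} Since $V$ is nondecreasing with values in $[0,M]$, we have $\mu((\eps_0/2,\infty))\le V'_+(\eps_0/2)\le2M/\eps_0$. The last term in (a) is therefore at most $2M\tau/\eps_0$. By Fubini's theorem, its integral over $I$ is at most $4\tau^2\cdot2M/\eps_0$.

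\emph{(c)} Cover $J$ by countably many compact windows and take $\delta=n^{-2}$. By Borel--Cantelli, almost surely (a) holds on each window for all large $n$. By Lebesgue's differentiation theorem for measures, $\mu((\eps-s,\eps+s))/(2s)\to|V''(\eps)|<\infty$ for almost every $\eps$. At such radii, $\cE_n(\eps)\le2r+(4|V''(\eps)|+o(1))\tau^2$. Substituting $r$ and $\tau$ gives the claim.

\emph{(d)} Let $2\gamma-1<\alpha<1$, and suppose $\mu((\eps-s,\eps+s))=\mathcal O(s^\alpha)$ as $s\downarrow0$. Part (a) with $\delta=1/n$ gives
\[
\E\,\cE_n(\eps)=\mathcal O\big((\log n/n)^{(1+\alpha)/2}\big)=o(n^{-\gamma}).
\]
By Lemma~\ref{lem:dens}, applied locally, $\mathcal N_\gamma$ has zero $\alpha$-dimensional measure. Let $\alpha\downarrow2\gamma-1$.

\emph{(e)} By the argument for (c), it suffices to show $\mu((\eps-s,\eps+s))=\mathcal O(s)$ for each $\eps\in(0,\eps_*)$. Take $w,\theta^*,\lambda^*$ from Lemma~\ref{lem:cert} at $(1,\eps)$. As in Appendix~\ref{app:f}, $\lambda_2^*>0$, $Pf(w)=\eps$, and $w$ is a bounded pointwise maximizer. Hence $\ell_{\theta^*}=\lambda_1^*+\lambda_2^*f'(w)$ on $\{w>0\}$, and $\ell_{\theta^*}\le\lambda_1^*+\lambda_2^*f'(0+)$ on $\{w=0\}$.

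Suppose $f'(w)$ were almost surely constant on $\{w>0\}$. Then $\operatorname{ess\,sup}\ell_{\theta^*}=P[w\ell_{\theta^*}]=V(\eps)$, so $V\le V(\eps)$ at all radii, contradicting $\eps<\eps_*$. Thus $f'(w)$ is nonconstant on $\{w\ge a\}$ for some $a>0$. Let $Q=wP$. Centering and scaling $f'(w)$ on that set gives a bounded function $\zeta$, supported there, with $Q\zeta=0$ and $Q[\zeta f'(w)]=1$.

For small $|s|$, the function $w_s=w(1+s\zeta)$ is a density, and $Pf(w_s)=\eps+s+\mathcal O(s^2)$. With $u=\ell_\theta-\ell_{\theta^*}$, Lemma~\ref{lem:bern}(i) gives, for every $\theta$,
\[
P[w_s\ell_\theta]=V(\eps)+s\lambda_2^*+Qu+sQ[\zeta u]\ge V(\eps)+s\lambda_2^*-\tfrac14Ks^2\|\zeta\|_\infty^2 .
\]
Since $V$ is locally Lipschitz, $V(\eps+s)\ge V(\eps)+s\lambda_2^*-\mathcal O(s^2)$. Add this inequality for $s$ and $-s$, and apply \eqref{eq:second}. For $s>0$ we get $(s/2)\,\mu((\eps-s/2,\eps+s/2))=\mathcal O(s^2)$. \qed

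\section{Proof of the Dimension-Free Theorem~\ref{thm:free}}\label{app:free}
For a sample $S$, let $\lambda_S(\eps)$ be the right derivative of the empirical optimal value. It is nonincreasing and lies in $[0,M/\eps]$. The empirical minimizer $\hat\theta_\eps$ is unique, so by Lemma~\ref{lem:cert} the pair $x_S(\eps)=(\hat\theta_\eps,\lambda_S(\eps))$ minimizes the empirical dual objective. The function $\Phi-\frac\sigma2\|\theta\|_2^2$ is jointly convex. Hence that objective exceeds its minimum by at least $\frac\sigma2\|\theta-\hat\theta_\eps\|_2^2$ at any $(\theta,\lambda)$.

Let $S'$ be obtained by replacing the first point $z_1$ of $S$ with an independent copy. Write $(\theta,\lambda)=x_S(\eps)$ and $(\theta',\lambda')=x_{S'}(\eps')$. Each $\Phi(\cdot\,;z)$ is $G$-Lipschitz in $\theta$ and has slopes in $[-D,0]$ in $\lambda$. Adding the two growth inequalities gives
\begin{equation}\label{eq:stab}
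\sigma\|\theta-\theta'\|_2^2\le\frac{2G\|\theta-\theta'\|_2+D|\lambda-\lambda'|}{n}+(\lambda'-\lambda)(\eps-\eps').
\end{equation}
Put $s=2D/n\le\eps_0/2$ and $\beta=G^2/(\sigma n)$. If $\eps'=\eps+s$ and $\lambda'>\lambda$, then \eqref{eq:stab} gives
\[
D(\lambda'-\lambda)\le2G\|\theta-\theta'\|_2-n\sigma\|\theta-\theta'\|_2^2\le\beta .
\]
Thus $\lambda_{S'}(\eps+s)\le\lambda_S(\eps)+\beta/D$ for every $\eps>0$, and likewise with $S$ and $S'$ exchanged. By monotonicity, for $\eps\in I$,
\[
D|\lambda_S(\eps)-\lambda_{S'}(\eps)|\le\beta+D\omega_S(\eps),\qquad\omega_S(\eps):=\lambda_S(\eps-s)-\lambda_S(\eps+s).
\]
Now take $\eps'=\eps$ in \eqref{eq:stab}, and set $y=G\|\theta-\theta'\|_2$. Then $y^2\le\beta(2y+D|\lambda-\lambda'|)$, so $y\le2\beta+D|\lambda-\lambda'|/2$. It follows that
\[
|\Phi(x_{S'}(\eps);z_1)-\Phi(x_S(\eps);z_1)|\le y+D|\lambda-\lambda'|\le4\beta+2D\omega_S(\eps).
\]
The expected minimum of the empirical dual objective is at most $V(\eps)$. By weak duality and exchangeability,
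\[
\E\,\cE_n(\eps)\le\E\,(P-P_n)\Phi(x_S(\eps))=\E\big[\Phi(x_{S'}(\eps);z_1)-\Phi(x_S(\eps);z_1)\big]\le4\beta+2D\,\E\,\omega_S(\eps).
\]
Finally, $\int_I\omega_S\le\int_{\eps_0-s}^{\eps_0+s}\lambda_S\le4sM/\eps_0=8DM/(n\eps_0)$. Averaging over $I$ completes the proof. \qed

\section{Proof of the Lower Bounds in Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{The construction}
Take finitely or countably many disjoint open intervals $I_j=(s_j-\rho_j,s_j+\rho_j)\subset[1/4,3/4]$, and heights $H_j>0$ with $\sum_jH_j/\rho_j\le1/2$. On $[0,1]$ define
\[
v(s)=1+2s-\sum_j\frac{2H_j}{\rho_j}(s-s_j)_+\in[1,3],\qquad \chi_j(s)=\Big(1-\frac{|s-s_j|}{\rho_j}\Big)_+ .
\]
On $I_j$, the function $v$ is its chord plus $H_j\chi_j$.

The prompts are the points of the compact set $\mathcal S=([0,1]\setminus\bigcup_jI_j)\cup\{s_j\}_j$, together with one extra prompt $e$. Set $y(s)=\sqrt{v(s)}$ and $\xi(s_j)=\sqrt{H_j}/y(s_j)$, and let $\xi=0$ on the rest of $\mathcal S$. Set $y(e)=0$ and $\xi(e)=1$. These functions are continuous, because only finitely many $H_j$ exceed any positive level.

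There are two responses $\pm$, with features $\psi(x,\pm)=\pm\xi(x)/2$ and rewards $\pm y(x)/2$. The rewards are linear in the one-dimensional reward feature $\pm y(x)/2$. Take $\eta=1$, $\Theta=[-1,1]$ and $\theta_t=0$, so that responses are sampled uniformly. A pair of equal responses has loss $0$, and an \emph{unequal} pair has loss $(y(x)-\theta\xi(x))^2$.

Let $\Z$ be the set of prompts with ordered response pairs; these determine $\Delta r$. Place the prompt $s\in\mathcal S$ at position $s^{1/p}$ on the real line, and place $e$ at position $5$. The distance between two samples is the distance between their positions, plus $4$ if their response pairs differ. Moving the prompt $0$ to $s$ costs $s$. Changing the response pair, or moving between $e$ and $\mathcal S$, costs at least $4$.

\begin{lemma}\label{lem:gadget}
Let $P$ be supported on the prompts $0$ and $e$, and let its unequal pairs at these prompts have masses $m\ge1/8$ and $m_e\ge1/8$. Let $0<\eps\le1/4$ and $s=\eps/m<1$. Then coverage holds with $\kappa=1/16$, and $\cE(\theta;\eps)\ge(\theta-\theta_\eps)^2/16$. Moreover,
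\[
\theta_\eps=0\ \text{ if }s\notin\textstyle\bigcup_jI_j,\qquad\theta_\eps\ge\sqrt{H_j}/64\ \text{ if }|s-s_j|\le\rho_j/2 .
\]
The same holds if $\theta^2$ is added to the loss.
\end{lemma}
\begin{proof}
At most $\eps/4\le1/16$ of the mass can leave the unequal pairs at $e$. This proves coverage and the growth bound. For $\theta<0$ we have $\ell_\theta\ge\ell_0$ pointwise, so the unique minimizer lies in $[0,1]$.

Fix $\theta\in[0,1]$. All losses then lie in $[0,3]$. The loss of an unequal pair at $s_j$ is $v(s_j)-2\sqrt{H_j}\,\theta+H_j\theta^2/v(s_j)$, and at other points of $\mathcal S$ it equals $v$. Put
\[
\delta_j(\theta)=\min\big\{H_j,\ 2\sqrt{H_j}\,\theta-H_j\theta^2/v(s_j)\big\}\in[0,H_j],\qquad v_\theta=v-\sum_j\delta_j(\theta)\chi_j .
\]
Subtracting $\delta_j\chi_j$ moves part of the slope drop at $s_j$ to the endpoints of $I_j$, and preserves the total drop. Hence $v_\theta$ is concave, with slopes at least $1$. It majorizes the loss on $\mathcal S$. Each value $v_\theta(s)$ is the mean loss under a distribution on $\mathcal S$ with mean $s$. Outside the intervals, use a point mass. Inside $I_j$, mix $s_j$ with an endpoint if $\delta_j<H_j$, and mix the two endpoints otherwise. We claim that
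\begin{equation}\label{eq:gadget}
\cL(\theta;\eps)=m_e\theta^2+m\,v_\theta(s).
\end{equation}
Moving the unequal pairs at $0$ to the distribution just described proves $\ge$. For $\le$, use weak duality with a supergradient $\lambda\ge1$ of $v_\theta$ at $s$. Moves of cost at least $4$ are then unprofitable. So $\Phi\le v_\theta(s)-\lambda s$ at the unequal pairs with prompt $0$, and $\Phi=\ell_\theta$ at the other atoms. This proves \eqref{eq:gadget}.

If $s\notin\bigcup_jI_j$, then $v_\theta(s)=v(s)$, so $\theta_\eps=0$. If $|s-s_j|\le\rho_j/2$, then $\chi_j(s)\ge1/2$. For $0\le\theta<\sqrt{H_j}/64$ we have $\delta_j'(\theta)\ge\sqrt{H_j}$, so the derivative of \eqref{eq:gadget} is at most $4\theta-\sqrt{H_j}/16<0$. Adding $\theta^2$ to the loss replaces $m_e$ in \eqref{eq:gadget} by $m_e+1\le2$, which this bound allows.
\end{proof}

\subsection{Part (a)}
Use one interval, with $s_1=1/2$, $\rho_1=\rho=1/(16\sqrt n)$ and $H_1=\rho/2$. Let the prompt be $0$ with probability $1/2$ under $P$ and with probability $1/(2+4\rho)$ under $P'$, and let it be $e$ otherwise. The corresponding values of $m$ are $1/4$ and $1/(4+8\rho)$.

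Let $\eps\in[1/8,(1+\rho)/8]$. Under $P$ we have $s\in[1/2,1/2+\rho/2]$, and under $P'$ we have $s\in[1/2+\rho,1)$. By Lemma~\ref{lem:gadget}, the two minimizers $\theta_\eps$ and $\theta'_\eps$ differ by at least $\sqrt{H_1}/64$.

Also $\mathrm{KL}(P'\|P)\le4\rho^2$, so by Pinsker's inequality the laws of the two samples are within $1/2$ in total variation. Integrating over their common part gives, for every estimator,
\[
\E_P(\tilde\theta_\eps-\theta_\eps)^2+\E_{P'}(\tilde\theta_\eps-\theta'_\eps)^2\ge\tfrac14(\theta_\eps-\theta'_\eps)^2\ge\rho/(8\cdot64^2).
\]
These radii make up a fraction $\min\{1,\rho/(8h)\}$ of the window. Averaging over $\eps$ and applying the growth bound proves (a).

\subsection{Part (b)}
For each rational $\alpha\in(0,1)$, let $\mathcal C_\alpha$ be a symmetric Cantor set with contraction ratio $2^{-1/\alpha}$, which has Hausdorff dimension $\alpha$. Place these sets in disjoint closed subintervals of $[1/4,3/4]$, and use all their gaps as the intervals $I_j$. Constants below may depend on $\alpha$.

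The set $\mathcal C_\alpha$ has $2^{i-1}$ gaps of generation $i\ge1$, each of half-length $\rho\asymp2^{-i/\alpha}$. Give each of them height $H=c_\alpha\rho^{1+\alpha}/i^2$. The sum of $H/\rho$ over the gaps of $\mathcal C_\alpha$ is a constant times $c_\alpha\sum_ii^{-2}$. We can thus choose the $c_\alpha>0$ so that the total over all $\alpha$ is at most $1/2$.

Let $P$ give probability $1/2$ to each of the prompts $0$ and $e$, so that $m=m_e=1/4$. Fix $s\in\mathcal C_\alpha$ and $\eps=s/4$. Lemma~\ref{lem:gadget} gives $\theta_\eps=0$. By self-similarity, for all large $n$ there is a gap $I_j$ of $\mathcal C_\alpha$ with $\rho_j\asymp n^{-1/2}$ and $|s_j-s|=\mathcal O(n^{-1/2})$. Its height is $H_j\asymp n^{-(1+\alpha)/2}/\log^2n$.

Let $\hat m$ and $\hat m_e$ be the empirical masses. The condition $|\eps/\hat m-s_j|\le\rho_j/2$ says that $\hat m$ lies in an interval of length $\asymp n^{-1/2}$ within $\mathcal O(n^{-1/2})$ of $1/4$. Since $n\hat m$ is $\mathrm{Binomial}(n,1/4)$, the Berry--Esseen theorem bounds the probability of this event below by a positive constant for large $n$. Also $\hat m,\hat m_e\ge1/8$ with probability tending to one. On the intersection, Lemma~\ref{lem:gadget} applied to $P_n$ gives $\hat\theta_\eps\ge\sqrt{H_j}/64$. Therefore
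\[
\E\,\cE_n(\eps)\ge\tfrac1{16}\,\E\,\hat\theta_\eps^2\gtrsim\frac{n^{-(1+\alpha)/2}}{\log^2n}.
\]
Hence $\mathcal N_\gamma\supset\frac14\mathcal C_\alpha$ for every rational $\alpha<2\gamma-1$, and $\mathcal N_\gamma$ has dimension at least $2\gamma-1$. Theorem~\ref{thm:fast}(d) gives equality. \qed

\end{document}
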